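# Prediction Without Inference

Claude

*Autonomous unpublished manuscript*

### Closing the Predictive Risk Gap of the Gaussian Location Model in Polynomial Time

## Abstract

A mixture over the parameters of a misspecified model can predict far better than any single parameter. PAC$^m$-Bayes and its successors target the best such mixture, but carry no guarantee that it can be reached efficiently in high dimension. We resolve this question for the Gaussian location model when some mixture recovers the data distribution. The optimal predictive risk can be attained to accuracy $\varepsilon$ in time polynomial in the dimension $d$, in $1/\varepsilon$, and in the number of draws at which the PAC$^m$ likelihood estimate has constant relative variance. In particular, every mixture of $k$ identity-covariance Gaussians can be learned in time polynomial in $d$, $k$ and $1/\varepsilon$, with no condition on separation or weights. The best general bounds previously known to us are quasi-polynomial. Our predictor is not an average over a parameter distribution, and this is necessary: reaching the same accuracy with any efficiently sampleable parameter distribution is NP-hard.

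## 1 INTRODUCTION

Suppose we are given samples from a mixture of $k$ standard Gaussians in $\mathbb R^d$ and must predict the next sample with log loss within $\varepsilon$ of optimal. The cost depends on the form the answer must take.

| Required output | Complexity |
|---|---|
| A predictive density | Polynomial (Theorem 1) |
| A parameter distribution to average the model over | NP-hard (Theorem 2) |

When Pearson (1894) fitted two Gaussians to measurements of crabs, he wanted the components, which might have revealed two types of crab. A forecaster needs only their sum. Morningstar, Alemi and Dillon (2022), following Masegosa (2020), showed that this distinction between inference and prediction matters for a misspecified Bayesian model. Their PAC$^m$ loss scores the average likelihood of $m$ parameter draws, and can give much better predictions than the Bayesian posterior.

That loss is cheap to evaluate, but this does not make the predictive optimum cheap to find. Even for their running example, a unit-variance Gaussian with unknown mean, finding it in high dimension contains a long-standing problem of learning theory: polynomial-time density estimation for mixtures of spherical Gaussians.

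Our contributions are as follows.

1. We identify a complexity parameter $m_\star$, defined by the variance of the PAC$^m$ likelihood estimate. It is at most $k$ for a $k$-component mixture and is also finite for continuous mixtures such as Gaussian ones.
2. We attain the optimal predictive risk in time polynomial in $d$, $m_\star$ and $1/\varepsilon$.
3. We deduce a polynomial-time learner for arbitrary mixtures of $k$ identity-covariance Gaussians.
4. We prove that, unless NP = RP, no method that returns a parameter distribution has this guarantee, whatever its loss, prior or variational family.

## 2 PREDICTIVE RISK AND CONVEX RECOVERY

Let $\gamma$ be the standard Gaussian density on $\mathbb R^d$. The model is $p(x|\theta)=\gamma(x-\theta)$; any known nonsingular covariance reduces to this case. For a finite measure $q$, write $p_q(x)=\int p(x|\theta)\,q(d\theta)$. The data are i.i.d. from $\nu$, and the *true predictive risk* of a parameter distribution is
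$$\mathcal P[q]=-\mathbb E_\nu\log p_q(X).$$

We assume that $\nu=p_{q_\star}$ for an unknown distribution $q_\star$. McLatchie et al. (2025) call this *convex recovery*. The model is then misspecified unless $q_\star$ is a point mass. For any density $\hat p$,
$$-\mathbb E_\nu\log\hat p(X)-\min_q\mathcal P[q]=\mathrm{KL}[\nu;\hat p].\tag{1}$$

## 3 THE MULTISAMPLE COMPLEXITY

PAC$^m$ replaces $p_q(x)$ by $\frac1m\sum_{j\le m}p(x|\Theta_j)$ with $\Theta_j$ drawn independently from $q$. Define
$$m_\star[q]=\iint\frac{p(x|\theta)^2}{p_q(x)}\,dx\,q(d\theta).$$
Expanding the square gives
$$\mathbb E_{X\sim p_q}\,\mathbb E_{\Theta^m\sim q^m}\left(\frac{\frac1m\sum_j p(X|\Theta_j)}{p_q(X)}-1\right)^2=\frac{m_\star[q]-1}{m}.$$
Thus $m_\star$ is the number of draws at which the multisample estimate has constant relative variance.

A point mass has $m_\star=1$. Jensen's inequality for $1/p_q$ gives $m_\star[q]\le\mathbb E\,e^{|\Theta-\Theta'|^2}$ for independent $\Theta,\Theta'\sim q$. If $q=\sum_jw_jq_j$, then $p_q\ge w_jp_{q_j}$, so $m_\star[q]\le\sum_jm_\star[q_j]$. Consequently,
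$$m_\star[q]\le k\,e^{4R^2}\quad\text{if $q$ is supported on $k$ balls of radius $R$.}\tag{2}$$

## 4 PREDICTION WITHOUT INFERENCE

We count operations on real numbers. Elementary functions, Gaussian and uniform draws, and symmetric eigendecomposition (at cubic cost) are primitives.

**Theorem 1.** *There are an absolute constant $C$ and a randomized algorithm with the following property. Let $\nu=p_{q_\star}$, where $m_\star[q_\star]\le m$ and $\mathbb E_{q_\star}|\Theta|^2\le\Delta^2$ with $\Delta\ge3$. Given $m$, $\Delta$, $\varepsilon,\xi\in(0,\frac12)$ and samples from $\nu$, the algorithm uses at most*
$$T=\left(\frac{d\,m\log\Delta}{\varepsilon\,\xi}\right)^{C}$$
*samples and operations. With probability at least $1-\xi$, it returns a density $\hat p$ with*
$$-\mathbb E_\nu\log\hat p(X)\le\min_q\mathcal P[q]+\varepsilon .$$
*This density can be sampled in expected time $T$ and evaluated within a factor $1\pm\varepsilon$ in time $T$.*

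*Proof.* See Appendix C.1. *Sketch:* add enough noise that one center describes $q_\star$, then halve the noise repeatedly. At each level, isolate the part of the mixture near each center, learn it from compressed moments, and use the resulting density to find finer centers. ∎

By (1), (2) and Pinsker's inequality, we obtain the following.

**Corollary 1.** *Every mixture $\sum_{j\le k}w_jN(\theta_j,I_d)$ with $|\theta_j|\le\Delta$ can be learned to error $\varepsilon$, in KL divergence or total variation, in time $\mathrm{poly}(d,k,1/\varepsilon,\log\Delta)$. The same holds for every mixing distribution supported on $k$ balls of radius $O(\sqrt{\log(dk/\varepsilon)})$ centered at such points.*

The term $\log\Delta$ is the number of digits needed to write down a coordinate of a mean. Polynomial dependence on $d$, $k$ and $1/\varepsilon$ is necessary even with unlimited computation (Suresh et al., 2014).

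The main new tool is a *filter* (Proposition 1). We need to reject observations whose parameter lies more than about $\sqrt{\log(dm/\varepsilon)}$ from a given center. The observed distance cannot do this, since the noise has length $\sqrt d$. We learn a suitable test from the data, one tensor degree at a time, and its guarantee holds for every mixing distribution. Components missed at one noise level therefore cannot corrupt the next.

The density $\hat p$ need not have the form $p_q$. Our second result shows that this freedom is essential.

**Theorem 2.** *Suppose a randomized algorithm has the following guarantee whenever $q_\star$ is supported on at most $k$ points of the unit ball. Given $k$, $\varepsilon$ and samples from $p_{q_\star}$, it runs in time $\mathrm{poly}(d,k,1/\varepsilon)$. With probability at least $2/3$, it returns a polynomial-time sampler for a distribution $\hat q$ satisfying*
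$$\mathcal P[\hat q]\le\min_q\mathcal P[q]+\varepsilon .$$
*Then an NP-complete problem can be solved in randomized polynomial time. In particular, no Turing machine has this guarantee unless NP = RP.*

*Proof.* See Appendix C.2. *Sketch:* secret-share a solution of a system of equations among the coordinates of $\Theta$. The low moments of $\Theta$ do not depend on the solution, so the data can be simulated without it. A draw from any accurate $\hat q$ reveals a solution. ∎

Theorem 2 places no restriction on the number of atoms of $\hat q$, which may also be continuous.

## 5 AN ILLUSTRATIVE TOY EXAMPLE

In Section 5 of Morningstar et al. (2022), the data come from two Gaussians of variance 4 on the line. There $q_\star$ is a mixture of two Gaussians of variance 3. A Gaussian integral gives $m_\star[N(c,S)]=\det(I+S)$, so $m_\star\le8$ however far apart the modes are.

For a high-dimensional example, take $d=k$. Let $q_\star$ be uniform on $\theta_1,\dots,\theta_k$, where $\theta_j$ has ones in its first $j$ coordinates and zeros elsewhere. The covariance of $\Theta$ has trace $(k^2-1)/6k$, and the entropy of $\nu$ exceeds that of $\gamma$ by at most $\log k$. Every single parameter therefore has excess predictive risk at least
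$$\frac{k^2-1}{12k}-\log k .$$

Consecutive means are at distance 1, so the components cannot be clustered. The diameter is $\sqrt{k-1}$, so they do not fit in a ball of radius $O(\sqrt{\log k})$. Nevertheless $m_\star\le k$, and Theorem 1 closes the gap in polynomial time.

## 6 RELATED WORK

The closest work is that of Diakonikolas and Kane (2024). They give polynomial-time density estimation for $k$ identity-covariance Gaussians whose means all lie in one ball of radius $O(\sqrt{\log k})$. They compress moment tensors by iterated projections, an idea that Liu and Li (2022) used to cluster separated mixtures. Our sketches follow these papers and are tensor trains in the sense of Oseledets (2011). We remove the radius restriction and the need for finitely many components.

Without a geometric restriction, early algorithms were exponential in $k$ (Feldman et al., 2006; Suresh et al., 2014). Diakonikolas and Kane (2020) obtained time $\mathrm{poly}(d)\,(k/\varepsilon)^{O(\log^2k)}$. Gatmiry, Kelner and Lee (2024) obtained quasi-polynomial time for mixing distributions on $k$ balls. From them we take the strategy of lowering the noise while refreshing centers with the estimated score. The filter, and the analytic continuation that handles the tails it leaves, are what let us combine these ideas at polynomial cost. With unknown covariances there are superpolynomial statistical-query lower bounds (Diakonikolas et al., 2017).

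Predictively oriented posteriors (McLatchie et al., 2025) extend the PAC$^m$ program to other scoring rules. For the unpenalized empirical predictive risk, there are now sharp Hellinger rates in fixed dimension (Wang and Li, 2026) and certified algorithms on the line (Polyanskiy and Sellke, 2025). These methods return parameter distributions, so Theorem 2 limits them in high dimension.

Tosh and Dasgupta (2018) proved that maximum likelihood for spherical Gaussian mixtures is NP-hard on worst-case data. Theorem 2 concerns data drawn from a true mixture and allows any number of output components. It borrows secret sharing against local inspection from Ishai et al. (2003) and graph parity constraints from Tseitin (1968). Broadbent and Grilo (2020) used locally simulatable witnesses in a similar way for the quantum marginal problem.

## 7 CONCLUSION

For the Gaussian location model under convex recovery, the predictive risk gap can be closed in polynomial time whenever the PAC$^m$ likelihood estimate has polynomial relative variance. Closing it through a parameter distribution is NP-hard. The distinction between prediction and inference thus extends to their computational cost. Other likelihoods, and data distributions that no mixture recovers, remain open.

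## References

- Arora, S. and Barak, B. (2009). *Computational Complexity: A Modern Approach.* Cambridge University Press.
- Broadbent, A. and Grilo, A. (2020). QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge. *FOCS.*
- Diakonikolas, I. and Kane, D. (2020). Small covers for near-zero sets of polynomials and learning latent variable models. *FOCS.*
- Diakonikolas, I. and Kane, D. (2024). Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.
- Diakonikolas, I., Kane, D. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS.*
- Feldman, J., O'Donnell, R. and Servedio, R. (2006). PAC learning axis-aligned mixtures of Gaussians with no separation assumption. *COLT.*
- Gatmiry, K., Kelner, J. and Lee, H. (2024). Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869.
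- Ishai, Y., Sahai, A. and Wagner, D. (2003). Private circuits: securing hardware against probing attacks. *CRYPTO.*
- Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting a single data point. *JASA.*
- Liu, A. and Li, J. (2022). Clustering mixtures with almost optimal separation in polynomial time. *STOC.*
- Masegosa, A. (2020). Learning under model misspecification: applications to variational and ensemble methods. *NeurIPS.*
- McLatchie, Y., Chérief-Abdellatif, B.-E., Frazier, D. and Knoblauch, J. (2025). Predictively oriented posteriors. arXiv:2510.01915.
- Morningstar, W., Alemi, A. and Dillon, J. (2022). PAC$^m$-Bayes: narrowing the empirical risk gap in the misspecified Bayesian regime. *AISTATS.*
- Oseledets, I. (2011). Tensor-train decomposition. *SIAM J. Sci. Comput.*
- Pearson, K. (1894). Contributions to the mathematical theory of evolution. *Phil. Trans. R. Soc. A.*
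- Polyanskiy, Y. and Sellke, M. (2025). Nonparametric MLE for Gaussian location mixtures: certified computation and generic behavior. arXiv:2503.20193.
- Suresh, A. T., Orlitsky, A., Acharya, J. and Jafarpour, A. (2014). Near-optimal-sample estimators for spherical Gaussian mixtures. *NeurIPS.*
- Tosh, C. and Dasgupta, S. (2018). Maximum likelihood estimation for mixtures of spherical Gaussians is NP-hard. *JMLR.*
- Tseitin, G. (1968). On the complexity of derivation in propositional calculus. *Studies in Constructive Mathematics and Mathematical Logic.*
- Wang, X. and Li, Z. (2026). Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728.

---

# Supplementary Material

## A Quick Reference: The Algorithm

Start with one center at the origin. For noise levels $\sigma=2^J,2^{J-1},\dots,1$, do the following.

1. Add noise to fresh observations to reach level $\sigma$. Split each into a *selection half* and a *working half*.
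2. Learn filters around each center, and use them to assign observations to centers by their selection halves.
3. Learn the density of each group from the working halves, and add these densities.
4. If $\sigma>1$, denoise fresh observations using this sum. The denoised points are the next centers.

Finally, clip and normalize the last sum, and mix in a small heavy-tailed component.

## B FAQ

### B.1 Is the algorithm practical?

No. The exponent $C$ is very large, and we report no experiments. The theorem establishes polynomial complexity.

### B.2 Why do errors not compound across noise levels?

Each level accurately learns the density of some sub-measure of $q_\star$, and passes on only a list of centers. The accuracy does not depend on how much mass is missing. The missing mass grows additively.

### B.3 Does Theorem 2 conflict with the empirical success of PAC$^m$?

No. It is a worst-case statement in growing dimension, at inverse-polynomial accuracy.

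## C Proofs

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $|\mu|$ for the mass of a measure. Every estimation step uses fresh observations and is analyzed conditionally on the earlier steps. Every function we construct can be evaluated within the time bound stated for constructing it. Lemmas 1–4 are in Appendix C.3.

### C.1 Prediction Theory

Let $X\sim N(\Theta,I)$ with $\Theta\sim q$. By Lemma 1, we can split $X$ into a selection half and a working half, which are independent $N(\Theta,2I)$ given $\Theta$.

An *acceptance bit* is a variable $A\in\{0,1\}$ that is independent of the working half given $\Theta$. We write $\phi(\theta)=\Pr(A=1\mid\Theta=\theta)$.

For an integer $M\ge1$, put $a=\Theta/(2\sqrt M)$. By Lemma 1 again, either half can be turned into $2M$ vectors
$$y_1,\dots,y_M,\ y'_1,\dots,y'_M\quad\text{that are i.i.d. }N(a,I)\text{ given }\Theta.\tag{3}$$

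A *sketch of rank $r$* is a sequence of matrices $P_1,\dots,P_M$, each with at most $r$ orthonormal rows. It defines
$$V_0=1,\qquad U_t=V_{t-1}\otimes I_d,\qquad V_t=P_tU_t .$$
Both $U_t$ and $V_t$ have orthonormal rows, and $U_t$ has at most $rd$ of them. We never store these matrices. Their action on a product $z_1\otimes\dots\otimes z_t$ is computed recursively in time $\mathrm{poly}(r,d,M)$.

Put $u_t=U_ta^{\otimes t}$, $v_t=V_ta^{\otimes t}$ and $e_t=(I-P_t^\top P_t)u_t$. Since $(V_{s-1}^\top v_{s-1})\otimes a-V_s^\top v_s=U_s^\top e_s$, telescoping gives
$$a^{\otimes t}=V_t^\top v_t+\sum_{s=1}^t(U_s^\top e_s)\otimes a^{\otimes(t-s)}.\tag{4}$$

Define the positive definite matrices
$$C_t(z_1,\dots,z_t)=U_t\Big[\bigotimes_{s\le t}(z_sz_s^\top+I)\Big]U_t^\top .$$
They can be computed from the recursion $C_t=(P_{t-1}C_{t-1}P_{t-1}^\top)\otimes(z_tz_t^\top+I)$. We abbreviate $C_t(a,\dots,a)$ to $C_t(a)$. Given $\Theta$, the vector $U_t(y_1\otimes\dots\otimes y_t)$ has mean $u_t$ and second-moment matrix $C_t(a)$.

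**Proposition 1 (Filter).** *Let $q$ be arbitrary and let $M\ge\max(1,\log d)$ be an integer. In time $e^{O(M)}$, with probability at least $1-e^{-M}$, one can construct a randomized test of the selection half whose acceptance probability $\phi$ satisfies:*

*(i) $\phi(\theta)\ge1-e^{-M}$ whenever $|\theta|\le2\sqrt M$;*

*(ii) $\mathbb E_q\big[\phi(\Theta)\,\mathbf 1\{w\cdot\Theta\ge2e^{16}\sqrt M\}\big]\le e^{-4M}$ for every unit vector $w$.*

*Proof.* Set $r=\lceil e^{32M}\rceil$ and $B=rd\,9^MMe^M$. Suppose $P_1,\dots,P_{t-1}$ have been built, so that $U_t$ is known. Test $t$ forms the vectors (3) from the selection half and accepts if
$$N_t:=\operatorname{tr}\big[C_t(y_1,\dots,y_t)\,C_t(y'_1,\dots,y'_t)\big]\le B.$$
Let $\phi_t$ be its acceptance probability.

*Building the next matrix.* Fix all but one of the $2t$ arguments, and call the remaining one $y=a+g$. Then $N_t$ is a positive linear functional of $yy^\top+I$. It therefore equals $y^\top Sy+\operatorname{tr}S$ for some nonzero $S\succeq0$ that does not depend on $y$. Since $a^\top Sa\le2y^\top Sy+2g^\top Sg$,
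$$\mathbb E_g\,\frac{a^\top Sa+\operatorname{tr}S}{y^\top Sy+\operatorname{tr}S}\le2+2\,\frac{\mathbb E\,g^\top Sg}{\operatorname{tr}S}=4 .$$
Replacing the $2t$ arguments by $a$ one at a time gives
$$\mathbb E[1/N_t\mid\Theta]\le16^t/\|C_t(a)\|_F^2.$$
By Markov's inequality, for every value of $\Theta$,
$$\phi_t(\Theta)\,\|C_t(a)\|_F^2\le16^MB\le Hr,\qquad H:=e^{8M}.$$
We may thus build $P_t$ by Lemma 4, using test $t$ as the acceptance bit, with failure probability $e^{-2M}$. In that lemma $\eta^2\le3e^{-12M}$. All $M$ steps succeed with probability at least $1-e^{-M}$.

The final test accepts when all $M$ tests accept. Hence $\phi\le\phi_t$ for every $t$.

*Property (i).* If $|a|\le1$, then
$$\mathbb E[N_t\mid\Theta]=\|U_t(aa^\top+2I)^{\otimes t}U_t^\top\|_F^2\le rd\,9^M .$$
Markov's inequality and a union bound over $t$ give (i).

*Property (ii).* Take the inner product of (4), for $t=M$, with $w^{\otimes M}$. On the event $w\cdot a\ge e^{16}$, divide by $(w\cdot a)^M$ to obtain
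$$1\le e^{-16M}|v_M|+\sum_{s=1}^M|\langle U_sw^{\otimes s},e_s\rangle| .$$
Here $|v_M|\le|u_M|$ and $|U_sw^{\otimes s}|\le1$. Multiply by $\phi$ and take expectations. By Cauchy–Schwarz and Lemma 4, the quantity in (ii) is at most
$$e^{-16M}(Hr)^{1/4}+M\eta\le e^{-5M}+\sqrt3\,Me^{-6M}\le e^{-4M}.\qquad∎$$

Filters will give us mixing measures with Gaussian tails. The constant in those tails may be too large for the Hermite series of the density to converge, so we sum that series by analytic continuation.

**Proposition 2 (Local learning).** *Fix $\kappa\in(0,1]$ and let $\ell\ge\max(1,\log d)$. Suppose each observation comes with an acceptance bit, and that $\mu(d\theta)=\phi(\theta)q(d\theta)$ satisfies $\int e^{\kappa|\theta|^2}d\mu\le e^\ell$. In time $e^{O_\kappa(\ell)}$, with probability at least $1-e^{-\ell}$, one can construct $\hat f$ with $\|\hat f-p_\mu\|_1\le e^{-\ell}$.*

*Proof. Reduction to moments.* For complex $s$, let $F(s)=\int\gamma(\cdot-s\theta)\,\mu(d\theta)$. By Lemma 3 and dominated convergence, $F$ is an $L^1$-valued analytic function on the strip $|\operatorname{Im}s|<h:=\sqrt{2\kappa}$, where its norm is at most $e^\ell$. Its Taylor coefficients at zero are $\mathcal H_t[\int\theta^{\otimes t}d\mu]$, and $F(1)=p_\mu$.

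The map $\psi(w)=\frac{4h}\pi\operatorname{artanh}w$ sends the unit disk onto this strip. It has nonnegative Taylor coefficients, $\psi(0)=0$, and $\psi(w_0)=1$ for $w_0=\tanh\frac\pi{4h}<1$.

By Cauchy's estimate, every Taylor coefficient of $F\circ\psi$ has norm at most $e^\ell$. Truncate its series at degree $M$ and evaluate at $w_0$. With $T_t=\mathbb E[\phi\,a^{\otimes t}]$, this gives
$$\Big\|p_\mu-\sum_{t=0}^M\alpha_t(2\sqrt M)^t\,\mathcal H_t[T_t]\Big\|_1\le\frac{e^\ell w_0^{M+1}}{1-w_0}.\tag{5}$$
Here $\alpha_t$ is the degree-$M$ Taylor polynomial of $\psi^t$ evaluated at $w_0$, so $0\le\alpha_t\le1$. Choose $M=O_\kappa(\ell)$ to make the right side at most $e^{-\ell}/3$.

*Estimating the moments.* We have
$$(1+|a|^2)^{2M}\le\kappa^{-2M}(1+\kappa|a|^2)^{2M}\le\kappa^{-2M}e^{\kappa|\Theta|^2}.$$
Set $H=d\kappa^{-2M}e^\ell$, so that $d\,\mathbb E[\phi(1+|a|^2)^{2M}]\le H$. Since $\|C_t(a)\|_F^2\le rd(1+|a|^2)^{2t}$, Lemma 4 applies at every step and for every $r$. Use it to build a sketch with $\eta^2=3\sqrt{H/r}$.

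For any scalar function $b$ of $\Theta$, Lemma 4 and Cauchy–Schwarz give $|\mathbb E[\phi\,b\,e_s]|^2\le\eta^2\,\mathbb E[\phi\,b^2]$. Summing over the coordinates $b$ of $a^{\otimes(t-s)}$ yields
$$\big|\mathbb E[\phi\,(U_s^\top e_s)\otimes a^{\otimes(t-s)}]\big|\le\eta\sqrt H .$$

Next estimate $\mathbb E[\phi v_t]$ by an average $\hat b_t$ of the vectors $A\,V_t(y_1\otimes\dots\otimes y_t)$, formed from working halves. Their mean squared norm is at most $rH$. With $\mathrm{poly}(r,H,M,e^\ell)$ observations in total, the sketch succeeds and all these errors are at most $\eta$, with probability at least $1-e^{-\ell}/2$. Then (4) gives
$$|V_t^\top\hat b_t-T_t|\le(1+M\sqrt H)\,\eta,\qquad|\hat b_t|\le\sqrt H+\eta .$$

*Evaluation.* Define the efficiently computable polynomial
$$Q(z)=\sum_{t=0}^M\frac{\alpha_t(2\sqrt M)^t}{t!}\,\hat b_t^\top V_tz^{\otimes t}.$$
By Lemma 3 and the bound $(8M)^t/t!\le e^{8M}$, the function $\gamma(x)\,\mathbb E_gQ(x+ig)$ differs in $L^1$ from the sum in (5) by at most
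$$(M+1)e^{4M}(1+M\sqrt H)\,\eta.$$
Neither $M$ nor $H$ depends on $r$. Some $r=e^{O_\kappa(\ell)}$ therefore makes this at most $e^{-\ell}/3$.

Finally, draw and store standard Gaussian vectors $g_1,\dots,g_S$, and set
$$\hat f(x)=\gamma(x)\operatorname{Re}\frac1S\sum_{j=1}^SQ(x+ig_j).$$
By Lemma 3, the expected $L^1$ error of this last approximation is at most $S^{-1/2}(M+1)e^{4M}(\sqrt H+\eta)$. For a suitable $S=e^{O_\kappa(\ell)}$, the error is at most $e^{-\ell}/3$ with probability at least $1-e^{-\ell}/2$. ∎

Call $q$ *$L$-coverable* if, for every $\ell\ge L$, at most $e^{3\ell}$ balls of radius $10\sqrt\ell$ contain all but $e^{-\ell}$ of its mass. These balls appear only in the analysis. In the next two propositions, $L\ge\max(6,\log d)$ is an integer and $q$ is $L$-coverable.

**Proposition 3 (Centers to density).** *Suppose we are given centers $c_1,\dots,c_N$ with $N\le e^{20L}$. Let $W$ be the $q$-mass within distance $400\sqrt L$ of them. In time $e^{O(L)}$, with probability at least $1-e^{-L}$, one can construct $\hat f$ such that some measure $\mu\le q$ satisfies*
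$$|\mu|\ge W-e^{-L},\qquad\|\hat f-p_\mu\|_1\le e^{-6L}.$$

*Proof.* Put $M_0=40000L$, and let $M_1\ge M_0$ be chosen below. For each $i$ and each integer $M\in[M_0,M_1]$, apply Proposition 1 with the origin moved to $c_i$. All these constructions succeed except with probability $N\sum_{M\ge M_0}e^{-M}\le e^{-2L}$.

Assign an observation to the first center all of whose filters accept it, if there is one. Let $\phi_i(\theta)$ be the probability of assignment to $c_i$. Then $\sum_i\phi_i\le1$. Since $2\sqrt{M_0}=400\sqrt L$, property (i) gives
$$\sum_i\mathbb E\phi_i\ge W-2e^{-M_0}.$$

Put $D=2e^{16}+20$. Fix $M\in[M_0,M_1]$ and take the cover with $\ell=M$. Suppose $\theta$ lies in a ball with center $z$ and $|\theta-c_i|>D\sqrt M$. Then $w=(z-c_i)/|z-c_i|$ satisfies
$$w\cdot(\theta-c_i)\ge|\theta-c_i|-20\sqrt M\ge2e^{16}\sqrt M .$$
Applying (ii) once for each ball gives
$$\mathbb E\big[\phi_i\,\mathbf 1\{|\Theta-c_i|>D\sqrt M\}\big]\le e^{3M}e^{-4M}+e^{-M}=2e^{-M}.\tag{6}$$

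Let $\mu_i$ be the restriction of $\phi_iq$ to $\{|\theta-c_i|\le D\sqrt{M_1}\}$, and set $\kappa=1/(40000D^2)$. Summing (6) over shells,
$$\int e^{\kappa|\theta-c_i|^2}d\mu_i\le e^L+\sum_{M\ge M_0}2e^{-M}e^{(M+1)/40000}\le e^L+1 .$$
This bound does not depend on $M_1$. Proposition 2, centered at $c_i$ with $\ell=26L$, would therefore learn $p_{\mu_i}$ from at most $e^{C_0L}$ observations, where $C_0$ is an absolute constant independent of $M_1$.

Now choose $M_1=\max(M_0,\lceil(C_0+27)L\rceil)$. The acceptance bit for $\mu_i$ involves the unobserved event $|\Theta-c_i|\le D\sqrt{M_1}$, so we run Proposition 2 with the bit "assigned to $c_i$" instead. By (6), the two bits agree on all the observations used, except with probability $2e^{C_0L-M_1}\le e^{-26L}$. We thus obtain $\|\hat f_i-p_{\mu_i}\|_1\le e^{-26L}$, except with probability $2e^{-26L}$.

Take $\hat f=\sum_i\hat f_i$ and $\mu=\sum_i\mu_i\le q$. The error is at most $e^{-6L}$, and the total failure probability is at most $e^{-L}$. Moreover,
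$$|\mu|\ge W-2e^{-M_0}-2Ne^{-M_1}\ge W-e^{-L}.\qquad∎$$

**Proposition 4 (Density to centers).** *Suppose $\|\hat f-p_\mu\|_1\le e^{-6L}$ for some $\mu\le q$. Using $e^{O(L)}$ operations and evaluations of $\hat f$, one can find at most $e^{20L}$ centers such that, with probability at least $1-e^{-L}$, the $q$-mass within $200\sqrt L$ of them is at least $|\mu|-4e^{-L}$.*

*Proof.* We may assume $|\mu|>4e^{-L}$. Take the cover with $\ell=6L$. It has $k\le e^{18L}$ balls, with centers $z_j$ and radius $R=10\sqrt{6L}$. Assign each covered point to one ball containing it. Let $\mu'=\sum_j\mu_j$ be the resulting decomposition of the covered part of $\mu$.

Write $f=p_{\mu'}$ and $f_j=p_{\mu_j}$. Then $\|\hat f-f\|_1\le\tau^2:=2e^{-6L}$.

*The posterior mean is close to the parameter.* Under $\mu'$, the posterior mean is $\bar\theta(x)=x+\nabla f(x)/f(x)$. Consider the measure
$$\mu'(d\theta)\,\mu'(d\theta')\,\frac{p(x|\theta)p(x|\theta')}{f(x)}\,dx,$$
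under which $\theta'$ is an independent posterior draw given $x$.

Let $\rho_{jl}=(|z_j-z_l|-2R)_+$. The event that $\theta$ and $\theta'$ belong to balls $j$ and $l$ has mass
$$\int\frac{f_jf_l}f\le\int\sqrt{f_jf_l}\le2e^{-\rho_{jl}^2/16}.$$
The last step is trivial if $\rho_{jl}=0$. Otherwise, each of $f_j$ and $f_l$ has mass at most $e^{-\rho_{jl}^2/8}$ on the far side of the hyperplane bisecting $z_j$ and $z_l$, and we apply Cauchy–Schwarz on each side.

On this event, $|\theta-\theta'|^2\le2\rho_{jl}^2+32R^2$. Jensen's inequality over $\theta'$ now gives
$$\iint e^{|\theta-\bar\theta(x)|^2/32}\,p(x|\theta)\,dx\,\mu'(d\theta)\le2k^2e^{R^2}\le e^{637L}.$$
Hence $|\theta-\bar\theta(x)|\le143\sqrt L$ outside a set of mass $e^{-L}$.

*The posterior mean can be estimated.* Let $\hat G$ be the vector of forward difference quotients of $\hat f$ with step $\tau$. Each pure second derivative of $f$ has $L^1$ norm at most 1, so
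$$\int|\hat G-\nabla f|\le d(2\tau+\tau/2)\le3d\tau.$$
Also $\int|\nabla f|\le\sqrt d$. By Markov's inequality, the three bounds
$$|\hat f-f|\le\tau f,\qquad|\hat G-\nabla f|\le f/4,\qquad|\nabla f|\le f/(4\tau)$$
hold outside a set of $f$-mass $17d\tau\le e^{-L}$. Where they hold, $\hat f\ge f/2$, and $\hat\theta(x)=x+\hat G(x)/\hat f(x)$ is within distance 1 of $\bar\theta(x)$. Set $\hat\theta(x)=x$ where $\hat f(x)=0$.

*Choosing centers.* Output $\hat\theta(X)$ for $\lfloor e^{20L}\rfloor$ fresh observations. Say that an observation *hits* ball $j$ if $\Theta$ belongs to that ball and $|\hat\theta(X)-\Theta|\le144\sqrt L$. Let $s_j$ be the probability of this event. Since $\mu'\le q$, we have $\sum_js_j\ge|\mu|-3e^{-L}$.

Every ball with $s_j\ge e^{-19L}$ is hit, except with probability $e^{18L}\exp(-e^L/2)\le e^{-L}$. The other balls contribute at most $e^{-L}$ to $\sum_js_j$. A ball that is hit lies within $144\sqrt L+2R\le200\sqrt L$ of a center, and its assigned points have $q$-mass at least $s_j$. ∎

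**Proof of Theorem 1.** For a large absolute constant $C'$, set
$$L=\Big\lceil C'\log\frac{dm\log\Delta}{\varepsilon\xi}\Big\rceil,\qquad J=L+\lceil\log_2\Delta\rceil .$$
By Lemma 2, $q_\star$ is $L$-coverable. So is the law of $\Theta/\sigma$ for every $\sigma\ge1$. We simulate unit-noise observations of $\Theta/\sigma$ by $(X+\sqrt{\sigma^2-1}\,g)/\sigma$, with $g$ standard Gaussian.

*The recursion.* At $\sigma=2^J$, Markov's inequality shows that the center $0$ is within distance 1 of all but $e^{-L}$ of the mass. Apply Proposition 3 and then Proposition 4. Next halve $\sigma$ and double the centers, so that the covering radius becomes $400\sqrt L$. Each such round loses mass at most $5e^{-L}$.

After $J$ rounds, $\sigma=1$, and the centers $c_1,\dots,c_N$ cover mass at least $1-(5J+1)e^{-L}$. A last application of Proposition 3 gives
$$\|\hat f-\nu\|_1\le(5J+3)e^{-L}.$$
The total time is $(J+1)e^{O(L)}$, and the failure probability is at most $(2J+1)e^{-L}\le\xi$.

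*Making a density.* Let $K=e^{81000L}$ and $E(x)=K\sum_i\gamma(x-c_i)$. For $|u|\le400\sqrt L$,
$$\int\big(\gamma(x-u)-K\gamma(x)\big)_+dx\le\Pr\big(u\cdot g+|u|^2/2>\log K\big)\le e^{-L}.$$
By convexity, $\int(\nu-E)_+\le(5J+2)e^{-L}$. Let $f^\circ$ be $\hat f$ clipped pointwise to $[0,E]$. Then
$$\|f^\circ-\nu\|_1\le\delta:=(10J+5)e^{-L},\qquad Z:=\int f^\circ\in[1-\delta,1+\delta].$$

Let $f_0$ be the product of $d$ standard Cauchy densities, and return
$$\hat p=(1-e^{-L})f^\circ/Z+e^{-L}f_0 .$$
Rejection sampling under the envelope $E$ draws from $f^\circ/Z$ in $KN/Z=e^{O(L)}$ expected trials. Replacing $Z$ by 1 evaluates $\hat p$ within a factor $1\pm\delta$. Also $\|\hat p-\nu\|_1\le3\delta$.

*The predictive risk.* For $t\ge1$ we have $t\log t\le(t-1)(1+\log t)$. Since $\nu\le1$, we also have $\log(\nu/\hat p)\le L+3d\log(e+|x|^2)$. Therefore
$$\begin{aligned}\mathrm{KL}[\nu;\hat p]&\le\int(\nu-\hat p)_+\big(1+L+3d\log(e+|x|^2)\big)\,dx\\&\le\sqrt{3\delta}\,\big(1+L+3d\log(e+d+\Delta^2)\big).\end{aligned}$$
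The second line uses Cauchy–Schwarz, $(\nu-\hat p)_+\le\nu$, and the concavity of $\log^2$ on $[e,\infty)$. For $C'$ large enough, both this bound and $\delta$ are at most $\varepsilon$. Equation (1) completes the proof. ∎

### C.2 Hardness of Returning a Parameter Distribution

**Proof of Theorem 2.** Suppose the algorithm and its sampler run in time $(dk/\varepsilon)^b$ for an integer $b\ge1$, and fix $t=54b$. We reduce from solvability of quadratic equations over $\mathbb F_2$, which is NP-complete (Arora and Barak, 2009). It suffices to find a solution with constant probability when one exists, because candidates can be checked and all computations can be clocked. Assume that $z$ is a solution.

*Encoding.* Write each unknown as a sum of $2t^2+t+1$ new bits, called *shares*. Each equation then says that a sum of terms is zero, where every term is a constant or a product of at most two shares.

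For each equation, take a sufficiently large square grid graph. Label distinct vertices with the terms of the equation, and label the remaining vertices with zero. Introduce a bit for each edge. At each vertex, require that the incident edge bits sum to the label.

Let $d$ be the total number of bits. It is polynomial in the instance size, and we may assume it is large. There are at most $d$ constraints, each involving at most six bits. Since a grid is connected, its constraints are solvable exactly when its labels sum to zero. Thus any assignment satisfying all constraints yields a solution of the original system.

Choose the shares uniformly subject to summing to $z$. Then choose the edge bits uniformly subject to the constraints. Write the result in sign form as $\omega\in\{\pm1\}^d$.

*Moments of degree at most $t$ can be computed without $z$.* Each such moment is the mean of a product of at most $t$ distinct coordinates. Given the shares, the edge bits of a grid are uniform on a coset of its cycle space. The conditional mean therefore vanishes unless, in every grid, the chosen edges form the boundary $\partial S$ of a vertex set $S$. In that case their parity is the sum of the labels in $S$. We take $S$ to be the smaller side.

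We claim that $|S|\le|\partial S|^2$. If $S$ or its complement contains no full row or column, counting the rows and columns it meets gives $|\partial S|\ge2\sqrt{|S|}$. Otherwise the two sets contain parallel full lines, and every transverse line contains a boundary edge. This proves the claim.

The product is thus a known function of at most $2t^2+t$ shares. Any such collection of shares is independent and uniform, whatever $z$ is. Its mean can be computed by enumeration.

By Carathéodory's theorem, some distribution on at most $k=(d+1)^t$ satisfying assignments has the same moments up to degree $t$. Let $q_\star$ be the law of $s\omega$ under that distribution, where
$$s=(d+1)^{-(t+1)},\qquad\rho=s\sqrt d\le\sqrt s,\qquad\varepsilon=s^{26}.$$
The atoms of $q_\star$ have norm $\rho\le1$. Since $dk\le1/s$, the algorithm uses at most $s^{-27b}$ samples and steps, which is polynomial in $d$.

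*Simulating the data.* We can compute the polynomial $Z_t$ defined by
$$\gamma Z_t=\sum_{j\le t}\mathcal H_j[\mathbb E\,\Theta^{\otimes j}].$$
By Lemma 3, $\|\gamma Z_t-\nu\|_1\le4\rho^{t+1}$. For large $d$ and a standard normal scalar $g$,
$$\int(\nu-2\gamma)_+\le\Pr(\rho g+\rho^2/2>\log2)\le\rho^{t+1}.$$
Clip $Z_t$ to $[0,2]$ and use rejection sampling from $\gamma$. The resulting law is within total variation $5\rho^{t+1}$ of $\nu$. The whole simulated sample is therefore within total variation $5s^{-27b}\rho^{t+1}\le5\sqrt s$ of a true sample. For a Turing machine, the simulation is carried out to polynomially many bits.

With probability at least $2/3-o(1)$, we obtain a sampler for $\hat q$ with $\|p_{\hat q}-\nu\|_1\le\sqrt{2\varepsilon}$.

*Extracting a solution.* For each constraint $v$, let $\chi_v$ be the multilinear polynomial on its at most six coordinates that equals 1 on violating sign patterns and 0 on the others. Put
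$$Q(u)=\sum_{i\le d}(u_i^2-1)^2+\sum_v\chi_v(u)^2 .$$
There is an absolute $c_0>0$ such that $Q(u)<c_0$ forces $\operatorname{sign}(u)$ to satisfy every constraint. Indeed, each $u_i$ is then within $\sqrt{c_0}$ of its sign, so a violated constraint would have $\chi_v(u)\ge1/2$.

Let $u(\theta)_i=\sin\theta_i/\sin s$. Then $Q(u(\theta))$ is a nonnegative trigonometric polynomial that vanishes on the support of $q_\star$. Its frequencies $\zeta$ satisfy $|\zeta|\le12$, and the absolute values of its coefficients sum to $O(ds^{-12})$.

Gaussian convolution multiplies characteristic functions by $e^{-|\zeta|^2/2}$. Hence
$$\big|\mathbb E_{\hat q}e^{i\zeta\cdot\Theta}-\mathbb E_{q_\star}e^{i\zeta\cdot\Theta}\big|\le e^{72}\sqrt{2\varepsilon}.$$
It follows that $\mathbb E_{\hat q}Q(u(\Theta))=O(ds)=o(1)$. By Markov's inequality, the signs of $u(\Theta)$ for one draw from $\hat q$ satisfy all constraints with probability $1-o(1)$. Summing the shares gives a solution. ∎

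### C.3 Lemmas

Lemma 1 is the standard Gaussian splitting device (see Leiner et al., 2025), and Lemma 3 collects classical Hermite identities.

**Lemma 1 (Splitting).** *From $X\sim N(\theta,\sigma^2I)$ one can generate $j$ independent $N(\theta,j\sigma^2I)$ vectors without knowing $\theta$.*

*Proof.* Draw $g_1,\dots,g_j$ i.i.d. from $N(0,j\sigma^2I)$, with average $\bar g$. The vectors $X+g_i-\bar g$ are jointly Gaussian with mean $\theta$, covariance $j\sigma^2I$ and zero cross-covariances. ∎

**Lemma 2 (Covering).** *If $16\,m_\star[q]\le e^{2L}$, then $q$ is $L$-coverable.*

*Proof.* Fix $\ell\ge L$. Put $\lambda=e^{3\ell}/4$ and $\rho=5\sqrt\ell$. Let $S$ be the set of $\theta$ whose closed $\rho$-ball has $q$-mass below $e^{-3\ell}$.

Draw $\Theta\sim q$ and $X\sim p(\cdot|\Theta)$, and then draw $\Theta'$ from the posterior given $X$. Each of $p(X|\Theta)/p_q(X)$ and $p(X|\Theta')/p_q(X)$ has mean $m_\star$. Both are therefore at most $\lambda$, except with probability $2m_\star/\lambda$.

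Where both are at most $\lambda$, the joint density with respect to $q\otimes q\otimes dx$ satisfies
$$\frac{p(x|\theta)p(x|\theta')}{p_q(x)}\le\lambda\sqrt{p(x|\theta)p(x|\theta')}.$$
The right side integrates over $x$ to $\lambda e^{-|\theta-\theta'|^2/8}$. Hence
$$q(S)\le\frac{2m_\star}\lambda+\lambda\,q(S)\big(e^{-3\ell}+e^{-\rho^2/8}\big)\le\frac{2m_\star}\lambda+\frac{q(S)}2 .$$
Thus $q(S)\le16m_\star e^{-3\ell}\le e^{-\ell}$.

Take a maximal subset of $S^c$ with pairwise distances above $2\rho$. Its $\rho$-balls are disjoint, so it has at most $e^{3\ell}$ points. By maximality, its $2\rho$-balls cover $S^c$. ∎

**Lemma 3 (Hermite expansion).** *For a real tensor $T$ of order $t$, define*
$$\mathcal H_t[T](x)=\frac{\gamma(x)}{t!}\,\mathbb E_g\langle T,(x+ig)^{\otimes t}\rangle,\qquad g\sim N(0,I),$$
*where the pairing is bilinear.*

*(a) The map $s\mapsto\gamma(\cdot-s\theta)$ is an entire $L^1$-valued function. Its norm is $e^{(\operatorname{Im}s)^2|\theta|^2/2}$, and its Taylor coefficients at zero are $\mathcal H_t[\theta^{\otimes t}]$.*

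*(b) For independent standard Gaussian $x$ and $g$, we have $\mathbb E|\langle T,(x+ig)^{\otimes t}\rangle|^2\le2^tt!\,|T|^2$. In particular, $\|\mathcal H_t[T]\|_1\le\sqrt{2^t/t!}\,|T|$.*

*Proof.* For (a), use
$$\gamma(x-s\theta)=\gamma(x)e^{s\theta\cdot x-s^2|\theta|^2/2}=\gamma(x)\,\mathbb E_g\,e^{s\theta\cdot(x+ig)}.$$
The modulus of this expression is $\gamma(x-(\operatorname{Re}s)\theta)\,e^{(\operatorname{Im}s)^2|\theta|^2/2}$. Expanding the last exponential gives the coefficients.

For (b), the monomials $z^\alpha$ in $z=x+ig$ are orthogonal, with $\mathbb E|z^\alpha|^2=2^{|\alpha|}\alpha!$. The second moment is therefore $2^tt!$ times the squared norm of the symmetrization of $T$. That norm is at most $|T|$. ∎

**Lemma 4 (One compression step).** *Fix $P_1,\dots,P_{t-1}$, and suppose an acceptance bit satisfies $\mathbb E[\phi\,\|C_t(a)\|_F^2]\le Hr$. Then $\mathbb E[\phi|u_t|^2]\le\sqrt{Hr}$. Moreover, from $\lceil r^3d/\beta\rceil$ observations and in time $\mathrm{poly}(r,d,M,1/\beta)$, one can compute $P_t$ such that, with probability at least $1-\beta$,*
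$$\mathbb E\big[\phi\,\langle z,e_t\rangle^2\big]\le\eta^2|z|^2\quad\text{for all }z,\qquad\eta^2:=3\sqrt{H/r}.$$

*Proof.* Let $\Sigma=\mathbb E[\phi\,u_tu_t^\top]$. Since $u_tu_t^\top\preceq C_t(a)$, we have $|u_t|^2\le\|C_t(a)\|_F$. Cauchy–Schwarz gives $\operatorname{tr}\Sigma\le\sqrt{Hr}$, which is the first claim.

If $U_t$ has at most $r$ rows, take $P_t=I$. Otherwise, the trace bound shows that the $(r+1)$-th largest eigenvalue of $\Sigma$ is at most $\sqrt{H/r}$.

Form the vectors (3) from the working half. The matrix
$$A\cdot U_t(y_1\otimes\dots\otimes y_t)\,\big(U_t(y'_1\otimes\dots\otimes y'_t)\big)^\top$$
has mean $\Sigma$. Its mean squared Frobenius norm is $\mathbb E[\phi\,(\operatorname{tr}C_t(a))^2]\le rd\cdot Hr$. By Markov's inequality, the symmetrized sample average $\hat\Sigma$ satisfies $\|\hat\Sigma-\Sigma\|_F\le\sqrt{H/r}$ with probability at least $1-\beta$.

Let the rows of $P_t$ be eigenvectors for the $r$ largest eigenvalues of $\hat\Sigma$. By Weyl's inequality, every unit vector $z$ orthogonal to them satisfies $z^\top\hat\Sigma z\le2\sqrt{H/r}$, and hence $z^\top\Sigma z\le3\sqrt{H/r}$. Since $e_t$ is the projection of $u_t$ onto this orthogonal complement, the second claim follows. ∎
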